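\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\SetKwInOut{Input}{input}
\SetKwInOut{Output}{output}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\I}{\mathcal I}
\newcommand{\M}{\mathcal M}
\newcommand{\bPhi}{\bar\Phi}
\newcommand{\Nres}{N_{\mathrm{res}}}
\newcommand{\Ndim}{N_{\mathrm{dim}}}
\newcommand{\T}{\mathrm T}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

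\title{Sharp Constants in Model-Order Selection for Multidimensional Gaussian Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider selecting the order of a Gaussian mixture model (GMM) in $\R^d$ with identity covariance, at most $k$ components, weights at least $w$, and means at least $\Delta$ apart. Liu and Zhang placed the sample complexity between $\Delta^{-(4k-4)}$ and $\Delta^{-(8k-8)}$. Gassiat and Naulet then determined it up to a factor $e^{O(k)}$ in the separation term and a constant factor in the dimension term. We find the leading constant of both terms, for every fixed $k\ge3$ as $\Delta\to0$, uniformly in $w$, $d$ and the error probabilities.

The separation term is governed by an explicit information number $\I$, of order $w^2\Delta^{4k-4}$. If $d=o(nw^2\Delta^4)$, the minimax risk of testing order $k-1$ against order $k$ tends to $2\Phi(-\sqrt\lambda/2)$ when $n\I\to\lambda$, and equals $\exp(-(1+o(1))n\I/8)$ when $n\I\to\infty$. The dimension term produces a phase transition: when $n\I\to\infty$, consistent order selection is possible above $n=4d/(w^2\Delta^4)$ and impossible below it. Both limits are attained by principal component analysis followed by a studentized eigenvalue threshold on Fourier measurements. No bound on the means and no eigengap are assumed.
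\end{abstract}

\medskip
\noindent\textbf{Keywords:} Gaussian mixture models; model-order selection; exact minimax risk; Fourier methods; phase transition.

\section{Introduction}
A Gaussian mixture model with a known common covariance is specified by the number of its components, their weights and their means. When the number of components, or model order, is known to be at most $k$, estimation is well understood. The optimal Wasserstein rate for the mixing distribution is $n^{-1/(4k-2)}$ on the line \cite{HK,WY} and $(d/n)^{1/4}+n^{-1/(4k-2)}$ in $\R^d$ \cite{DWYZ}. Rates that depend on the separation of the means are given in \cite{NLRH}.

The order itself is the rank of a Hankel or Toeplitz matrix of moments of the mixing distribution, and consistent estimators have long been built on this fact \cite{Lindsay,DCG}. A uniform guarantee requires a lower bound $w$ on the weights and a lower bound $\Delta$ on the separation. One component is tested against two in \cite{LMM}. For general $k$, Liu and Zhang \cite{LZ1} showed that the sample complexity on the line has order $\Delta^{-(4k-4)}$. In $\R^d$ they proved in \cite{LZ} that $\Omega(\Delta^{-(4k-4)})$ samples are necessary as $\Delta\to0$, and that $O(w^{-4}\Delta^{-(8k-8)})$ samples suffice for an oracle thresholding estimator when $k$ and $d$ are fixed.

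The gap between these exponents was closed by Gassiat and Naulet \cite{GN}, whose result is the strongest we know of. For $\sqrt k\Delta\le1$ and $n\ge C_0d/(w^2\Delta^4)$, their estimator errs with probability
\begin{equation}\label{eq:GN}
O\Big(\exp\big(-nw^2(c\sqrt k\Delta)^{4k-4}\big)\Big).
\end{equation}
They also show that this fails for every estimator if $c$ is replaced by a sufficiently large absolute constant, and that a sample of order $d/(w^2\Delta^4)$ is necessary. Their upper and lower bounds on the error exponent thus differ by a factor $e^{O(k)}$, and those on the cost of the dimension differ by a constant factor. The aim of this paper is to remove both factors in the small-separation regime of \cite{LZ}.

\subsection{Problem Setting}
We observe independent samples
\[
x_1,\dots,x_n\sim\nu*\mathcal N(0,I_d),\qquad \nu=\sum_i w_i\delta_{\mu_i},
\]
and write $K(\nu)$ for the number of atoms of $\nu$. A general known covariance reduces to this case by whitening, with separation measured in the Mahalanobis norm. Throughout, $k\ge3$ is fixed and $0<w\le1/k$. Let
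\[
\M=\M_d(k,w,\Delta):=\Big\{\nu:\ K(\nu)\le k,\ \min_iw_i\ge w,\ \min_{i\ne j}\norm{\mu_i-\mu_j}\ge\Delta\Big\}.
\]
The \textbf{sample complexity} $n^*=n^*(k,w,\Delta,d,\alpha,\beta)$ is the least $n$ for which some estimator $\hat k$, possibly randomized, satisfies
\[
\Prob_\nu\big(\hat k>K(\nu)\big)\le\alpha,\qquad \Prob_\nu\big(\hat k<K(\nu)\big)\le\beta\qquad\text{for all }\nu\in\M .
\]
This is the formulation of \cite{GN}. We also study the \textbf{minimax testing risk} of \cite{LZ}, in which the null hypothesis is unrestricted:
\[
\mathcal R^{(k)}_{n,d}(\Delta):=\inf_\psi\Big[\sup_{K(\nu)\le k-1}\Prob_\nu(\psi=1)+\sup_{\nu\in\M,\,K(\nu)=k}\Prob_\nu(\psi=0)\Big].
\]
The answers involve the three quantities
\begin{equation}\label{eq:constants}
h:=\frac{((k-1)!)^2\,\Delta^{2k-2}}{\dfrac{\binom{2k-2}{k-1}-1}{w}+\dfrac1{1-(k-1)w}},\qquad
\I:=\frac{h^2}{(2k-2)!},\qquad \theta:=\frac{w\Delta^2}2 .
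\end{equation}
Up to factors depending only on $k$, $\sqrt\I$ equals $w\Delta^{2k-2}$. With $z_\alpha$ the upper $\alpha$-quantile of $\mathcal N(0,1)$, set
\[
\Nres:=\frac{(z_\alpha+z_\beta)^2}{\I},\qquad \Ndim:=\frac d{\theta^2}=\frac{4d}{w^2\Delta^4}.
\]
These are the cost of resolving the components and the cost of finding their span.

\subsection{Our Contributions}
Our main result is Theorem~\ref{thm:main}. It implies that, as $\Delta\to0$ with $\alpha,\beta$ bounded above by a constant less than $1/2$,
\begin{align*}
n^*&=(1+o(1))\,\Nres &&\text{if }\Ndim/\Nres\to0,\\
1-\frac{\alpha^2}{(1-\beta)^4}-o(1)\le \frac{n^*}{\Ndim}&\le1+o(1) &&\text{if }\Ndim/\Nres\to\infty .
\end{align*}
The parameters $w,d,\alpha,\beta$ may otherwise vary arbitrarily with $\Delta$. For $k=3$ and $w=1/3$, the two sample sizes are $486(z_\alpha+z_\beta)^2\Delta^{-8}$ and $36d\Delta^{-4}$. The bounds in the second line coincide as $\alpha\to0$, and they differ by about $0.3\%$ at $\alpha=\beta=0.05$. Corollary~\ref{cor:risk} deduces the exact limit of the risk $\mathcal R^{(k)}_{n,d}(\Delta)$, its exact exponential rate of decay, and the sharp threshold in the dimension.

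An exact constant leaves no room for the usual reductions, since a projection that shrinks the separation by a constant factor already changes $\I$. Three steps avoid this loss. First, a rigidity statement shows that every mixture not resolved by a coarse eigenvalue threshold has its means within $O(\Delta^2)$ of a line. Second, on a line, the smallest eigenvalue of a $k\times k$ Toeplitz matrix, divided by its estimated standard deviation, is an efficient statistic, and its level is controlled over all mixtures of lower order. Third, when $n\ge s^2\Ndim$, principal component analysis (PCA) keeps nearly a fraction $1-1/s$ of every squared distance between means. This holds for every $s>1$, even if other directions spanned by the means are undetectable or arbitrarily strong.

Several ingredients come from earlier work. Toeplitz matrices were used for order estimation in \cite{DCG}, and thresholds on the spectrum of Fourier measurement matrices in \cite{LZ1,LZ,GN}. Bounding that spectrum through Lagrange polynomials, including affine factors that vanish at several means at once, is the method of \cite{GN}. Moment matching by Gaussian quadrature appears in \cite{Lindsay,WY,LZ1,GN}. The PCA reduction goes back to \cite{VW} and is used with sample splitting in \cite{DWYZ}. Hiding two components along a random direction is the construction behind the dimension terms in \cite{DWYZ,GN}; we analyze it by the second moment method, as in \cite{BMVVX}. The threshold that we reach is the spectral transition of \cite{BBP}, and our eigenvector calculation adapts \cite{BGN}.

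The results have three limitations. They hold for $\Delta$ below a threshold that depends on $k$ and that we do not make explicit, so \eqref{eq:GN} remains the best bound in the rest of the range $\sqrt k\Delta\le1$. When $\Nres$ and $\Ndim$ are comparable and $\alpha,\beta\le1/4$, our bounds differ by a factor $O(k^2)$, and we do not find the exact constant. Finally, we do not treat $k=2$, where the two costs have the same order in $\Delta$.

\subsection{Paper Organization and Notations}
Section~\ref{sec:selection} gives the lower bounds and then an efficient estimator for $d<k$. Section~\ref{sec:high} treats dimension reduction and states the main theorem. The proofs are in Appendix~\ref{app:proofs}, and two auxiliary lemmas are in Appendix~\ref{app:aux}.

We put $r:=k-1$ and $\iota:=\sqrt{-1}$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\bPhi=1-\Phi$. Note that $\alpha\le\frac12-\varepsilon$ implies $z_\alpha\ge\varepsilon$. Norms are Euclidean for vectors and spectral for matrices. Eigenvalues of Hermitian matrices are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. A polynomial is identified with its coefficient vector. The positive constants $c,C$ may change from line to line. Neither they nor the $O(\cdot)$ and $o(1)$ terms depend on $w,d,n,\alpha,\beta$ or $\nu$.

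\section{Model Selection and Sample Complexity}\label{sec:selection}

\subsection{Two Minimax Lower Bounds}
We first identify the hardest mixture on a line. Its means are equally spaced, and all the spare weight sits at one end:
\[
\nu_1:=(1-rw)\delta_0+w\sum_{i=1}^r\delta_{i\Delta}.
\]
Let $\nu_0$ be the $r$-point Gaussian quadrature of $\nu_1$. We regard both as distributions on the first coordinate axis of $\R^d$.

\begin{lemma}[The extremal pair]\label{lem:pair}
\leavevmode
\begin{enumerate}
\item[(a)] Every $\nu\in\M_1(k,w,\Delta)$ with $k$ atoms satisfies
\[
\sum_i\frac1{w_i\prod_{j\ne i}(\mu_i-\mu_j)^2}\le\frac1h,
\]
with equality for $\nu_1$.
\item[(b)] For every smooth real function $g$ there is $\xi\in[0,r\Delta]$ with $\int g\,d(\nu_1-\nu_0)=h\,g^{(2r)}(\xi)/(2r)!$.
\item[(c)] $\nu_0\in\M_1(k,w,\Delta)$.
\end{enumerate}
\end{lemma}

By part (c), the next theorem bounds $n^*$ as well as the testing risk.

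\begin{theorem}[Resolution lower bound]\label{thm:lower-res}
For every $\varepsilon\in(0,\frac12)$ there is $\Delta_0=\Delta_0(k,\varepsilon)>0$ such that the following hold for $\Delta\le\Delta_0$ and every test $\psi$ based on $n$ samples.
\begin{enumerate}
\item[(a)] If $\Prob_{\nu_0}(\psi=1)\le\alpha$ and $\Prob_{\nu_1}(\psi=0)\le\beta$ with $\alpha,\beta\in(0,\frac12-\varepsilon]$, then $n\ge(1-\varepsilon)\Nres$.
\item[(b)] If $n\I\ge\varepsilon$, then $\Prob_{\nu_0}(\psi=1)+\Prob_{\nu_1}(\psi=0)\ge2\bPhi\big((1+\varepsilon)\sqrt{n\I}/2\big)$.
\end{enumerate}
\end{theorem}

The second bound comes from splitting one component along an unknown direction.

\begin{theorem}[Dimension lower bound]\label{thm:lower-dim}
For every $\varepsilon>0$ there is $\Delta_0=\Delta_0(k,\varepsilon)>0$ such that the following holds for $\Delta\le\Delta_0$ and $d\ge2$. Suppose that $\Prob_\nu(\psi=1)\le\alpha$ for all $\nu\in\M$ of order $k-1$, and $\Prob_\nu(\psi=0)\le\beta<1$ for all $\nu\in\M$ of order $k$. Then
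\[
(1+\varepsilon)\frac{n\theta^2}{d-1}\ge1-\frac{\alpha^2}{(1-\beta)^4}.
\]
\end{theorem}

\subsection{Fourier Measurements and Toeplitz Matrices}
For the rest of this section, $d\le k-1$. As in \cite{LZ}, the Fourier measurement and its mean are
\[
\hat y(t)=e^{\norm t^2/2}\,\frac1n\sum_{j=1}^ne^{\iota\langle t,x_j\rangle},\qquad y(t)=\sum_iw_ie^{\iota\langle t,\mu_i\rangle}.
\]
We arrange these measurements in two kinds of matrices.

For a step $\rho\in[1,2]$, the \textbf{grid matrices} are
\[
\hat T_\rho=\big[\hat y(\rho(q-p))\big]_{p,q},\qquad T_\rho=\big[y(\rho(q-p))\big]_{p,q},
\]
where $p,q$ range over the multi-indices in $\{0,1,\dots\}^d$ of total degree at most $r$. Let $\zeta_i\in\C^d$ be obtained by applying $x\mapsto e^{\iota\rho x}$ to each coordinate of $\mu_i$. For a polynomial $f$ on $\C^d$ of degree at most $r$,
\begin{equation}\label{eq:quadratic}
f^*T_\rho f=\sum_iw_i|f(\zeta_i)|^2 .
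\end{equation}
Hence $T_\rho$ is positive semidefinite, with rank at most $K(\nu)$.

For samples $\xi_1,\dots,\xi_N$ from a mixture on $\R$ and a step $\tau\in(0,1]$, the \textbf{line matrices} are
\[
A(x)=\big[e^{\tau^2(q-p)^2/2+\iota\tau(q-p)x}\big]_{p,q=0}^r,\qquad \hat T=\frac1N\sum_{j=1}^NA(\xi_j),\qquad T=\E A(\xi_1).
\]
Identity \eqref{eq:quadratic} holds for $T$ with $\zeta_i=e^{\iota\tau\mu_i}$. For a unit vector $f\in\C^k$, let $\sigma^2(f)$ be the variance of the real random variable $f^*A(\xi_1)f$. Its empirical version is
\[
\hat\sigma^2(f)=\frac1N\sum_{j=1}^N\big(f^*A(\xi_j)f\big)^2-(f^*\hat Tf)^2 .
\]

\begin{proposition}[Noise level]\label{prop:noise}
For steps $\rho_1,\dots,\rho_J\in[1,2]$, put
\[
\mathcal D:=\frac1J\sum_{l=1}^J\norm{\hat T_{\rho_l}-T_{\rho_l}},\qquad
\mathcal E:=\norm{\hat T-T}+\sup_{\norm f=1}|\hat\sigma^2(f)-\sigma^2(f)|.
\]
There are $c,C$ depending only on $k$ such that, for every mixture and every $x>0$,
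\[
\Prob(\mathcal D>x/\sqrt n)\le Ce^{-cx^2},\qquad \Prob(\mathcal E>x/\sqrt N)\le Ce^{-cx^2}.
\]
\end{proposition}

\subsection{Signal Strength Analysis}
The means are unbounded, so a fixed step may send two distant means to the same point $\zeta$. A random step makes this unlikely. Call $\rho$ \textbf{admissible} for $\nu$ if
\[
\norm{\zeta_i-\zeta_j}\ge\frac{\min\{\norm{\mu_i-\mu_j},1\}}{28k^{5/2}}\qquad\text{for all }i\ne j .
\]

\begin{proposition}[Rigidity of weak signals]\label{prop:rigidity}
Let $d\le k-1$, $\Delta\le1$ and $\nu\in\M$.
\begin{enumerate}
\item[(a)] A uniform random $\rho\in[1,2]$ is admissible with probability at least $7/8$.
\item[(b)] If $\rho$ is admissible and $j=K(\nu)$, then $\lambda_j(T_\rho)\ge cw\Delta^{2j-2}$, where $c$ depends only on $k$.
\item[(c)] For every $L>0$ there are $D,\Delta_0>0$, depending only on $k$ and $L$, with the following property. Suppose that $\Delta\le\Delta_0$, $K(\nu)=k$, and $\lambda_k(T_\rho)\le L\sqrt\I$ for some admissible $\rho$. Then the means have diameter at most $D\Delta$ and lie within distance $D\Delta^2$ of a line.
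\end{enumerate}
\end{proposition}

Only tight, almost collinear configurations can therefore affect the leading constant. For these, the line matrix has a signal-to-noise ratio of essentially $\sqrt\I$ or more.

\begin{proposition}[Efficiency of the smallest eigenvalue]\label{prop:line}
For every $\gamma\in(0,1)$ there is $\tau=\tau(k,\gamma)\in(0,1]$ with the following property. For every $D>0$ there are $c,\Delta_0>0$, depending only on $k,\gamma,D$, such that, if $\Delta\le\Delta_0$ and $\nu\in\M_1(k,w,\Delta)$ has $k$ atoms and diameter at most $D\Delta$, then
\[
\lambda_{k-1}(T)\ge c\Delta^{-2}\lambda_k(T),\qquad \sigma(f_1)\ge c,\qquad \frac{\lambda_k(T)}{\sigma(f_1)}\ge(1-\gamma)\sqrt\I .
\]
Here $f_1$ is a unit eigenvector for $\lambda_k(T)$.
\end{proposition}

\subsection{Algorithm and Theoretical Results}
Algorithm~\ref{alg:low} first counts the large eigenvalues of the grid matrices. It then looks for a $k$-th component along the principal direction of the data.

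\medskip
\begin{algorithm}[H]
\caption{Model selection for $d<k$}\label{alg:low}
\Input{samples $x_1,\dots,x_n$, order bound $k$, level $\alpha$, parameters $\gamma,\tau,M,J$.}
Draw $\rho_1,\dots,\rho_J$ independently and uniformly from $[1,2]$\;
$\hat k_0\gets$ the largest $j\le k$ with $\frac1J\sum_l\lambda_j(\hat T_{\rho_l})>Mz_\alpha/\sqrt n$, or $1$ if there is none\;
$\hat v\gets$ a leading unit eigenvector of the sample covariance of the first $\lceil\gamma n\rceil$ samples\;
Form $\hat T$ and $\hat\sigma$ from the projections $\langle\hat v,x_j\rangle$ of the other $N=n-\lceil\gamma n\rceil$ samples\;
$\hat f\gets$ a unit eigenvector for $\lambda_k(\hat T)$\;
$\psi\gets1$ if $\sqrt N\lambda_{k-1}(\hat T)>Mz_\alpha$ and $\sqrt N\lambda_k(\hat T)>(1+3\gamma)z_\alpha\hat\sigma(\hat f)$; otherwise $\psi\gets0$\;
\Output{$\hat k=k$ if $\psi=1$, and $\hat k=\hat k_0$ otherwise.}
\end{algorithm}

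\begin{theorem}[Efficient order selection]\label{thm:low}
For every $\varepsilon\in(0,\frac12)$ there are $\gamma,\tau,M,\Delta_0>0$, depending only on $k$ and $\varepsilon$, with the following property. Let $d\le k-1$, $\Delta\le\Delta_0$, $\alpha,\beta\in(0,\frac12-\varepsilon]$, and
\[
n\ge(1+\varepsilon)\Nres,\qquad J\ge Mz_\beta^2 .
\]
Then Algorithm~\ref{alg:low} satisfies $\Prob_\nu(\hat k>K(\nu))\le\alpha$ for every finitely supported $\nu$, and $\Prob_\nu(\hat k<K(\nu))\le\beta$ for every $\nu\in\M$.
\end{theorem}

\begin{remark}
The algorithm uses neither $\Delta$ nor $w$, and it needs no bound on the means. For fixed $k$ its cost is $O(nJ)$, and $J=O(\log(1/\beta))$ suffices.
\end{remark}

\section{Dimension Reduction and the Sharp Sample Complexity}\label{sec:high}

\subsection{Separation after PCA}
Suppose that $d\ge k$. Let the columns of $\hat V\in\R^{d\times(k-1)}$ be $k-1$ leading orthonormal eigenvectors of the centered sample covariance matrix. We do not need $\hat V$ to approximate the span of the means. It is enough that it keeps them apart.

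\begin{proposition}\label{prop:pca}
For every $s>1$ and $\delta>0$ there are $c,C,\Delta_0>0$, depending only on $k,s,\delta$, with the following property. If $\Delta\le\Delta_0$, $\nu\in\M$ and $n\ge s^2\Ndim$, then with probability at least $1-Ce^{-cn\theta^2}$,
\[
\norm{\hat V^\T(\mu_i-\mu_j)}^2\ge\Big(1-\frac1s-\delta\Big)\norm{\mu_i-\mu_j}^2\qquad\text{for all }i,j .
\]
\end{proposition}

\subsection{The Main Theorem}
For $d\ge k$, our estimator computes $\hat V$ from $n_1$ samples and runs Algorithm~\ref{alg:low} on the projections $\hat V^\T x_j$ of $n_2$ further samples. The PCA step adds $O(nd^2+d^3)$ operations.

\begin{theorem}[Sharp sample complexity]\label{thm:main}
Fix $k\ge3$ and $\varepsilon\in(0,\frac12)$. There is $\Delta_0=\Delta_0(k,\varepsilon)>0$ such that, for all $0<\Delta\le\Delta_0$, $0<w\le1/k$, $d\ge1$ and $\alpha,\beta\in(0,\frac12-\varepsilon]$,
\begin{align}
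n^*&\ge(1-\varepsilon)\max\Big\{\Nres,\ \Big(1-\frac{\alpha^2}{(1-\beta)^4}\Big)\Ndim\Big\},\label{eq:main-lower}\\
n^*&\le(1+\varepsilon)\inf_{s>1}\Big\{\Big(1-\frac1s\Big)^{-(2k-2)}\Nres+s^2\Ndim\Big\}.\label{eq:main-upper}
\end{align}
The upper bound is attained by an estimator whose overestimation probability is at most $\alpha$ at every finitely supported $\nu$, whether or not $\nu\in\M$.
\end{theorem}

Taking $s$ large, or $s$ close to $1$, gives the two regimes described in the introduction. In every regime, $s=2k-1$ gives $n^*\le(1+\varepsilon)(e\Nres+(2k-1)^2\Ndim)$.

\begin{corollary}[Exact minimax risk and phase transition]\label{cor:risk}
Fix $k\ge3$, let $\Delta\to0$, and let $w,d,n$ vary with $\Delta$. Write $\mathcal R=\mathcal R^{(k)}_{n,d}(\Delta)$.
\begin{enumerate}
\item[(a)] If $n/\Ndim\to\infty$ and $n\I\to\lambda\in(0,\infty)$, then $\mathcal R\to2\bPhi(\sqrt\lambda/2)$.
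\item[(b)] If $n/\Ndim\to\infty$ and $n\I\to\infty$, then $\log\mathcal R=-(1+o(1))\,n\I/8$.
\item[(c)] If $n/\Ndim\to t$ and $n\I\to\infty$, then $\mathcal R\to0$ when $t>1$, and $\liminf\mathcal R>0$ when $t<1$.
\end{enumerate}
The same statements hold for the least possible sum of the maximal overestimation and underestimation probabilities over $\M$.
\end{corollary}

\begin{remark}[Comparison with earlier bounds]
The lower bound of \cite[Theorem~2.1]{LZ} rests on Pinsker's inequality and is vacuous once $n\Delta^{4k-4}$ exceeds a constant. Parts (a) and (b) replace it by matching upper and lower asymptotics. To compare with \eqref{eq:GN}, write the exponent in (b) as $\I/8=w^2(c_{k,w}\sqrt k\Delta)^{4k-4}$. Then \eqref{eq:constants} gives $c_{k,w}$ exactly, and Stirling's formula shows that $c_{k,w}\to(8e)^{-1/2}$ as $k\to\infty$, uniformly in $w$.
\end{remark}

\appendix
\section{Proofs of Propositions and Theorems}\label{app:proofs}

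\subsection{Proof of Lemma~\ref{lem:pair}}
\begin{proof}
\textbf{Step 1 (Part (a)).}
Order the atoms as $\mu_0<\dots<\mu_r$. Then $\prod_{j\ne i}|\mu_i-\mu_j|\ge i!(r-i)!\Delta^r$, so the sum is at most
\[
\frac1{(r!)^2\Delta^{2r}}\sum_{i=0}^r\frac{\binom ri^2}{w_i}.
\]
This is convex in the weights. It is therefore largest at a vertex of the set $\{w_i\ge w,\ \sum_iw_i=1\}$, where one weight is $1-rw\ge w$ and the others are $w$. The largest value arises when the weight $1-rw$ goes with the smallest coefficient $\binom r0^2=1$. Since $\sum_i\binom ri^2=\binom{2r}r$, that value is $1/h$. All these inequalities are equalities for $\nu_1$.

\medskip
\textbf{Step 2 (Part (b)).}
By scaling, take $\Delta=1$, and let $w_0,\dots,w_r$ be the weights of $\nu_1$. Put
\[
\Omega(x)=\prod_{i=0}^r(x-i),\quad L_i(x)=\frac{\Omega(x)}{(x-i)\Omega'(i)},\quad a_i=\frac1{w_i\Omega'(i)^2},\quad F(x)=\sum_{i=0}^r\frac{a_i}{x-i}.
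\]
A polynomial $p$ of degree at most $r$ has coefficient $\sum_ip(i)/\Omega'(i)$ on $x^r$. By Cauchy--Schwarz and Step~1, the minimum of $\int p^2d\nu_1$ over monic $p$ of degree $r$ is $h$, attained when $p(i)=h/(w_i\Omega'(i))$. The monic orthogonal polynomial of degree $r$ is thus $h\Omega F$, and its squared norm is $h$. Part (b) is now Markov's remainder formula for Gaussian quadrature \cite[Section~1.4]{Gautschi}.

\medskip
\textbf{Step 3 (Separation of $\nu_0$).}
On each interval $(j,j+1)$ with $0\le j<r$, the function $F$ decreases from $+\infty$ to $-\infty$. Its zero $b_j$ there is an atom of $\nu_0$. Set $a_{r+1}=0$. The ratios $t_i=a_{i+1}/a_i$ are $t_0=r^2w_0/w$ and $t_i=((r-i)/(i+1))^2$ for $1\le i\le r$, so they decrease. For $j\le r-2$, the equation $F(b_j)=0$ gives
\[
F(b_j+1)=\frac{a_0}{b_j+1}+\sum_{i=0}^r\frac{(t_i-t_j)a_i}{b_j-i}>0,
\]
because every term of the sum is nonnegative. Hence $b_{j+1}>b_j+1$.

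\medskip
\textbf{Step 4 (Weights of $\nu_0$).}
Let $\pi_j$ be the weight at $b=b_j$, and let $p_0,\dots,p_r$ be the orthonormal polynomials of $\nu_1$. The Christoffel formula and $p_r(b)=0$ give $1/\pi_j=\sum_{l=0}^rp_l(b)^2$. The polynomials $L_i/\sqrt{w_i}$ form another orthonormal basis of the same space. With $u_i=(w/w_i)L_i(b)^2$, we therefore have
\[
\frac w{\pi_j}=\sum_iu_i,\qquad \sum_i(b-i)u_i=w\,\Omega(b)^2F(b)=0 .
\]
Hermite interpolation of the constant function gives
\[
1=\sum_i\big(1-2\ell_i(b-i)\big)L_i(b)^2,\qquad \ell_i:=L_i'(i)=\sum_{l\ne i}\frac1{i-l}.
\]
The numbers $\ell_i$ increase with $i$, and $\ell_0<0$. So the coefficient of $L_0(b)^2$ is positive. Moreover $u_0\le L_0(b)^2$, and $u_i=L_i(b)^2$ for $i\ge1$. Consequently,
\[
1\ge\sum_i\big(1-2\ell_i(b-i)\big)u_i=\sum_iu_i-2\sum_i(\ell_i-\ell_j)(b-i)u_i\ge\sum_iu_i .
\]
Thus $\pi_j\ge w$, which completes (c).
\end{proof}

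\subsection{Proof of Theorem~\ref{thm:lower-res}}
\begin{proof}
Only the first coordinate is informative, so take $d=1$. Let $p$ and $q$ be the mixture densities of $\nu_1$ and $\nu_0$. We use Cram\'er's exponential tilting. For $t\in[0,1]$ define
\[
\ell=\log\frac pq,\qquad \Lambda=\sum_{j=1}^n\ell(x_j),\qquad \Psi(t)=\log\int p^tq^{1-t},\qquad q_t=p^tq^{1-t}e^{-\Psi(t)} .
\]

\textbf{Step 1 (Moments of $\ell$).}
Apply Lemma~\ref{lem:pair}(b) to $g(\mu)=e^{\mu x-\mu^2/2}$. For some $\xi=\xi(x)\in[0,r\Delta]$,
\[
\frac{p(x)-q(x)}{\varphi(x)}=\frac h{(2r)!}\,\mathrm{He}_{2r}(x-\xi)\,e^{\xi x-\xi^2/2},
\]
where $\mathrm{He}_{2r}$ is the monic Hermite polynomial. For $r\Delta\le1$, both $p/\varphi$ and $q/\varphi$ lie between $e^{-|x|-1/2}$ and $e^{|x|}$, and both tend to $1$ as $\Delta\to0$. It follows that $|\ell(x)|/h\le Ce^{C|x|}$ and $\ell(x)/h\to\mathrm{He}_{2r}(x)/(2r)!$, uniformly in $w$. Under $\varphi$, this limit has mean $0$ and variance $1/(2r)!$. By dominated convergence, uniformly in $t$ and $w$,
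\begin{equation}\label{eq:psi}
\Psi''(t)=\operatorname{Var}_{q_t}(\ell)=(1+o(1))\I,\qquad \E_{q_t}|\ell|^3\le C\I^{3/2}.
\end{equation}

\textbf{Step 2 (Errors of likelihood ratio tests).}
Fix $\gamma>0$, and put $u=t\sqrt{n\I}$ and $u'=(1-t)\sqrt{n\I}$. We claim that for all sufficiently small $\Delta$, whenever $u,u'\ge\gamma$,
\begin{equation}\label{eq:LR}
\Prob_{\nu_0}\big(\Lambda>n\Psi'(t)\big)>\bPhi((1+\gamma)u),\qquad
\Prob_{\nu_1}\big(\Lambda\le n\Psi'(t)\big)>\bPhi((1+\gamma)u').
\end{equation}
Suppose that the first inequality fails along a sequence with $\Delta\to0$. Pass to a subsequence on which $u\to\bar u\in[\gamma,\infty]$. Since $\I\to0$, we have $n\to\infty$. By \eqref{eq:psi} and the Berry--Esseen theorem, $Z_n=(\Lambda-n\Psi'(t))/\sqrt{n\Psi''(t)}$ is asymptotically standard normal under $q_t^{\otimes n}$. Since $\Psi(0)=0$,
\[
n\big(t\Psi'(t)-\Psi(t)\big)=n\int_0^tv\Psi''(v)\,dv=(1+o(1))\frac{u^2}2 .
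\]
A change of measure therefore gives
\[
\Prob_{\nu_0}\big(\Lambda>n\Psi'(t)\big)=e^{-(1+o(1))u^2/2}\;\E_{q_t^{\otimes n}}\big[e^{-(1+o(1))uZ_n}\mathbf 1\{Z_n>0\}\big].
\]
If $\bar u<\infty$, this tends to $\bPhi(\bar u)>\bPhi((1+\gamma)\bar u)$. If $\bar u=\infty$, restricting to $0<Z_n\le1$ bounds it below by $e^{-(1+o(1))u^2/2}$, which eventually exceeds $\bPhi((1+\gamma)u)$. Either case is a contradiction. The second inequality follows by exchanging $p$ with $q$ and $t$ with $1-t$.

\medskip
\textbf{Step 3 (Conclusion).}
For (a), suppose that $n<(1-\varepsilon)\Nres$. As $\Nres\to\infty$, we may add unused samples so that also $n\ge\Nres/4$. Take $t=z_\alpha/(z_\alpha+z_\beta)$ and $\gamma=\varepsilon/2$. Then $u,u'\ge\gamma$, $(1+\gamma)u\le z_\alpha$ and $(1+\gamma)u'\le z_\beta$. By \eqref{eq:LR}, the test $\mathbf 1\{\Lambda>n\Psi'(t)\}$ has errors strictly larger than $\alpha$ and $\beta$. This is impossible, because that test minimizes $e^{n\Psi'(t)}\Prob_{\nu_0}(\psi=1)+\Prob_{\nu_1}(\psi=0)$.

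For (b), the sum of the errors is minimized by $\mathbf 1\{\Lambda>0\}$. By \eqref{eq:psi} and $\Psi(0)=\Psi(1)=0$, the zero of $\Psi'$ is at $t=\frac12+o(1)$. Apply \eqref{eq:LR} at this $t$ with $\gamma=\varepsilon/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower-dim}}
\begin{proof}
Let the null mixture have weight $2w$ at the origin and weight $(1-2w)/(k-2)\ge w$ at each of $\Delta e_1,\dots,(k-2)\Delta e_1$. Denote its density by $q$ and its first marginal density by $q_1$. For $u\in\{0\}\times\{\pm(d-1)^{-1/2}\}^{d-1}$, replace the atom at the origin by two atoms of weight $w$ at $\pm\Delta u/2$, and let $p_u$ be the resulting density. All these mixing distributions belong to $\M$.

With $\varphi_d$ the standard normal density on $\R^d$,
\[
p_u(x)-q(x)=2w\,\varphi_d(x)\big(e^{-\Delta^2/8}\cosh(\Delta\langle u,x\rangle/2)-1\big).
\]
Integrating out the last $d-1$ coordinates gives
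\[
\int\frac{p_up_{u'}}q=1+4w^2\Big(\cosh\frac{\Delta^2\langle u,u'\rangle}4-1\Big)\int\frac{\varphi^2}{q_1}.
\]
Let $m_1,m_2$ be the first two moments of the mixing distribution of $q_1$. Jensen's inequality gives $q_1(x)\ge\varphi(x)e^{m_1x-m_2/2}$, so $\int\varphi^2/q_1\le e^{k^2\Delta^2}$. Also $\cosh y-1\le\frac12y^2\cosh y$. For small $\Delta$, it follows that
\[
\int\frac{p_up_{u'}}q\le\exp\big((1+\varepsilon)\theta^2\langle u,u'\rangle^2/2\big).
\]

Put $t=(1+\varepsilon)n\theta^2/(d-1)$. There is nothing to prove if $t\ge1$, so let $t<1$. Take $u,u'$ independent and uniform, and let $Z\sim\mathcal N(0,1)$ be independent of them. The normalized Rademacher sum $S=\sqrt{d-1}\langle u,u'\rangle$ satisfies $\E e^{vS}\le e^{v^2/2}$ for real $v$. Hence the likelihood ratio $\mathcal L=\E_up_u^{\otimes n}/q^{\otimes n}$ obeys
\[
\E_{q^{\otimes n}}\mathcal L^2\le\E e^{tS^2/2}=\E e^{\sqrt tZS}\le\E e^{tZ^2/2}=(1-t)^{-1/2}.
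\]
By Cauchy--Schwarz, $(1-\beta)^2\le(\E_{q^{\otimes n}}[\psi\mathcal L])^2\le\alpha(1-t)^{-1/2}$. Rearranging proves the theorem.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:noise}}
\begin{proof}
The matrices have size bounded in terms of $k$, and each entry is an average of independent variables bounded in terms of $k$. So $\E\mathcal D\le C/\sqrt n$, and changing one sample changes $\mathcal D$ by at most $C/n$. McDiarmid's inequality gives the first bound. The quantity $\mathcal E$ is at most $C$ times the largest deviation from its expectation of the empirical mean of an entry of $A(\xi)$, or of a product of two entries. Hoeffding's inequality and a union bound give the second bound.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rigidity}}
\begin{proof}
\textbf{Step 1 (Admissible steps).}
Fix $i\ne j$. Let $x$ be the largest absolute value of a coordinate of $\mu_i-\mu_j$, so that $x\ge\norm{\mu_i-\mu_j}/\sqrt k$. Put $\kappa=1/(28k^2)$. If $x\le1$, then $|e^{\iota\rho x}-1|\ge2x/\pi$ for all $\rho\in[1,2]$. If $x>1$, then $|e^{\iota\rho x}-1|<\kappa$ forces $\rho x$ to lie within $\pi\kappa/2$ of $2\pi\mathbb Z$. This has probability at most $\pi\kappa(x/(2\pi)+2)/x\le7\kappa$. A union bound over fewer than $k^2/2$ pairs proves (a).

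\medskip
\textbf{Step 2 (Lagrange polynomials).}
Let $j=K(\nu)$. Call $f_i$ a Lagrange polynomial for $i$ if it has degree at most $r$, equals $1$ at $\zeta_i$, and vanishes at the other $\zeta_l$. For $f=\sum_iu_if_i$, identity \eqref{eq:quadratic} gives $f^*T_\rho f\ge w\norm u^2$, while $\norm f^2\le\norm u^2\sum_i\norm{f_i}^2$. By the Courant--Fischer theorem,
\begin{equation}\label{eq:lagrange}
\lambda_j(T_\rho)\ge\frac w{\sum_i\norm{f_i}^2}.
\end{equation}
Let $F\subset\C^d$ be a complex affine subspace containing $\zeta_l$ but not $\zeta_i$. Let $e$ be the component of $\zeta_i-\zeta_l$ orthogonal to $F-\zeta_l$. The affine function
\[
\zeta\mapsto e^*(\zeta-\zeta_l)/\norm e^2
\]
vanishes on $F$, equals $1$ at $\zeta_i$, and has coefficient norm at most $C/\dist(\zeta_i,F)$. Multiplying these functions for $F=\{\zeta_l\}$, $l\ne i$, gives a Lagrange polynomial with
\begin{equation}\label{eq:product}
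\norm{f_i}\le C\prod_{l\ne i}\norm{\zeta_i-\zeta_l}^{-1}.
\end{equation}
Admissibility gives $\norm{\zeta_i-\zeta_l}\ge c\Delta$, and (b) follows.

\medskip
\textbf{Step 3 (Diameter).}
From now on constants may depend on $L$. By \eqref{eq:lagrange} and the hypothesis of (c), there is an index $i$ for which \emph{every} Lagrange polynomial has norm at least $c\Delta^{-r}$. By \eqref{eq:product}, $\prod_{l\ne i}\norm{\zeta_i-\zeta_l}\le C\Delta^r$. Each of the $r$ factors is at least $c\Delta$, so each is at most $C\Delta$. For small $\Delta$, admissibility then yields $\norm{\mu_i-\mu_l}\le C\Delta$ for all $l$.

\medskip
\textbf{Step 4 (Collinearity).}
Take distinct $l,l'\ne i$, and let $F$ be the complex line through $\zeta_l$ and $\zeta_{l'}$. If $\zeta_i\notin F$, a single affine factor vanishes at both points. This gives a Lagrange polynomial for $i$ of norm at most $C\Delta^{-(r-2)}/\dist(\zeta_i,F)$. In either case $\dist(\zeta_i,F)\le C\Delta^2$. So there is $t\in\C$ with
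\[
\norm{\zeta_i-\zeta_l-t(\zeta_{l'}-\zeta_l)}\le C\Delta^2,
\]
and $|t|\le C$ because both differences have norm of order $\Delta$. Divide each coordinate by the corresponding coordinate of $\zeta_l$, expand the exponentials to first order, and take imaginary parts. The result is
\[
\norm{\mu_i-\mu_l-(\operatorname{Re}t)(\mu_{l'}-\mu_l)}\le C\Delta^2 .
\]
The triangle $\mu_i\mu_l\mu_{l'}$ thus has area at most $C\Delta^3$. Since $\norm{\mu_i-\mu_l}\ge\Delta$, the point $\mu_{l'}$ lies within $C\Delta^2$ of the line through $\mu_i$ and $\mu_l$. Fixing $l$ and varying $l'$ proves (c).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:line}}
\begin{proof}
\textbf{Step 1 (Choice of $\tau$).}
On the unit circle, $|\zeta-1|^{2r}=\sum_{j=-r}^r\kappa_j\zeta^j$ with $\kappa_j=(-1)^j\binom{2r}{r+j}$. For the polynomial $f(\zeta)=(\zeta-1)^r$ we therefore have
\[
f^*A(x)f=g_\tau(x):=\sum_{j=-r}^r\kappa_je^{\tau^2j^2/2+\iota\tau jx}.
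\]
For $Z\sim\mathcal N(0,1)$, $\E g_\tau(Z)=\sum_j\kappa_j=0$ and
\[
v_\tau^2:=\E g_\tau(Z)^2=\sum_{j,l}\kappa_j\kappa_le^{\tau^2jl}=\sum_{m\ge0}\frac{\tau^{2m}}{m!}\Big(\sum_j\kappa_jj^m\Big)^2 .
\]
The inner sum is a finite difference of order $2r$. It vanishes for $m<2r$ and equals $\pm(2r)!$ for $m=2r$. Hence $v_\tau^2=(2r)!\,\tau^{4r}(1+O(\tau^2))$. Fix $\tau$ so small that $\tau^{2r}\sqrt{(2r)!}/v_\tau\ge1-\gamma/2$. Below, constants may depend on $k,\gamma,D$.

\medskip
\textbf{Step 2 (The spectral gap).}
Translating the samples conjugates $A$ by a diagonal unitary matrix. So we may label the atoms $\mu_0,\dots,\mu_r$ and assume $\mu_0=0$. Then $\zeta_i=1+O(\Delta)$ and $|\zeta_i-\zeta_j|=(1+o(1))\tau|\mu_i-\mu_j|$. Let $w_*$ be the smallest weight of $\nu$.

The monic polynomial vanishing at every node but the lightest has norm at least $1$. By \eqref{eq:quadratic}, $\lambda_k(T)\le Cw_*\Delta^{2r}$. Next, removing one atom decreases $T$ in the semidefinite order. The argument for \eqref{eq:lagrange} and \eqref{eq:product}, applied to the remaining $r$ nodes, gives $\lambda_{k-1}(T)\ge cw_*\Delta^{2r-2}$. This proves the first claim.

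\medskip
\textbf{Step 3 (The eigenvector).}
By \eqref{eq:quadratic} and Step~2, $|f_1(\zeta_i)|\le C\Delta^r$ for all $i$. The divided differences thus satisfy $f_1[\zeta_0,\dots,\zeta_j]=O(\Delta^{r-j})$. Newton's formula gives, coefficientwise,
\[
f_1(\zeta)=\eta\,(\zeta-1)^r+O(\Delta),\qquad \eta:=f_1[\zeta_0,\dots,\zeta_r]=\sum_i\frac{f_1(\zeta_i)}{\prod_{j\ne i}(\zeta_i-\zeta_j)} .
\]
Since $\norm{f_1}=1$, we get $|\eta|^2\to1/\binom{2r}r$. Also $f_1^*A(x)f_1=|\eta|^2g_\tau(x)+O(\Delta)$ uniformly in $x$, and the law of $\xi_1$ tends to $\mathcal N(0,1)$ in total variation. Therefore
\[
\sigma(f_1)=(1+o(1))|\eta|^2v_\tau ,
\]
which proves the second claim.

\medskip
\textbf{Step 4 (The signal-to-noise ratio).}
By Cauchy--Schwarz, \eqref{eq:quadratic} and Lemma~\ref{lem:pair}(a),
\[
|\eta|^2\le\lambda_k(T)\sum_i\frac1{w_i\prod_{j\ne i}|\zeta_i-\zeta_j|^2}\le(1+o(1))\frac{\lambda_k(T)}{\tau^{2r}h}.
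\]
Hence $\lambda_k(T)/\sigma(f_1)\ge(1-o(1))\tau^{2r}h/v_\tau\ge(1-\gamma)\sqrt\I$ for small $\Delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}}
\begin{proof}
\textbf{Step 0 (Choice of constants).}
Write $a=z_\alpha$ and $b=z_\beta$, so $a,b\ge\varepsilon$. Let $\gamma=\varepsilon/30$, and take $\tau$ from Proposition~\ref{prop:line}. For $x\ge\varepsilon$,
\begin{equation}\label{eq:slack}
\omega(x):=\bPhi(x)-\bPhi((1+\gamma)x)\ge\gamma\varepsilon\varphi(2x)\ge e^{-Cx^2}.
\end{equation}
By Proposition~\ref{prop:noise}, we can choose $M_1=M_1(k,\varepsilon)$ so that, for all $x\ge\varepsilon$, each of
\begin{equation}\label{eq:small}
\Prob(\mathcal D>M_1x/\sqrt n),\qquad \Prob(\mathcal E>M_1x/\sqrt N),\qquad 2^{-M_1x^2/2}
\end{equation}
is at most $\omega(x)/2$. We choose $M\ge M_1$ in Step~1, and $\Delta_0$ last. For small $\Delta$ we have $N\ge(1-2\gamma)n$. Since $\sqrt{1+\varepsilon}\ge1+12\gamma$,
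\begin{equation}\label{eq:budget}
(1-\gamma)\sqrt{N\I}\ge(1-3\gamma)(1+12\gamma)(a+b)\ge(1+7\gamma)(a+b).
\end{equation}
In particular, $(a+b)/\sqrt N\le\sqrt\I=o(1)$. We will also use that, for unit vectors $f,f'$ and any Hermitian $E$,
\begin{equation}\label{eq:angle}
|f^*Ef-f'^*Ef'|\le2\norm E\sin\angle(f,f'),\qquad |\sigma(f)-\sigma(f')|\le C\sin\angle(f,f').
\end{equation}
The second inequality follows from the first with $E=A(x)$.

\medskip
\textbf{Step 1 (Overestimation).}
As $\hat k\le k$, we may assume $K(\nu)\le k-1$. By Weyl's inequality, $\hat k_0>K(\nu)$ implies $\mathcal D>Ma/\sqrt n$. This has probability at most $\omega(a)/2$.

Now condition on $\hat v$. The projected mixture has at most $k-1$ components, so $Tf_0=0$ for some unit vector $f_0$. The variable $f_0^*A(\xi_1)f_0$ has mean zero, and it is a trigonometric polynomial in $\tau\xi_1$ with constant term $1$. The density of $\tau\xi_1$ modulo $2\pi$ has a positive lower bound depending only on $\tau$. Hence $\sigma(f_0)\ge\sigma_0$ for some $\sigma_0=\sigma_0(\tau)>0$.

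Suppose that $\mathcal E\le M_1a/\sqrt N$ and $\psi=1$. Expanding $f_0$ in eigenvectors of $\hat T$ gives
\[
\sin\angle(\hat f,f_0)\le\frac{\norm{\hat Tf_0}}{\lambda_{k-1}(\hat T)}\le\frac{M_1}M .
\]
If $M$ is large enough and $\Delta$ is small enough, \eqref{eq:angle} then yields
\[
\hat\sigma(\hat f)\ge\sigma(f_0)-\frac{CM_1}M-\sqrt{\mathcal E}\ge\frac{1+2\gamma}{1+3\gamma}\,\sigma(f_0).
\]
It follows that $\sqrt Nf_0^*\hat Tf_0\ge\sqrt N\lambda_k(\hat T)>(1+2\gamma)a\,\sigma(f_0)$. By Lemma~\ref{lem:tail}, this has probability at most $\bPhi((1+\gamma)a)$. Altogether,
\[
\Prob_\nu(\hat k>K(\nu))\le\omega(a)+\bPhi((1+\gamma)a)=\alpha .
\]

\textbf{Step 2 (Underestimation with a strong signal).}
Let $\nu\in\M$ and $j=K(\nu)$. Suppose first that
\begin{equation}\label{eq:strong}
\lambda_j(T_\rho)>2M\sqrt\I\qquad\text{for every admissible }\rho .
\end{equation}
By Proposition~\ref{prop:rigidity}(b), this holds whenever $j<k$ and $\Delta$ is small. By Proposition~\ref{prop:rigidity}(a), at least half of the $\rho_l$ are admissible, except with probability $2^J8^{-J/2}=2^{-J/2}\le\omega(b)/2$. Also $\mathcal D\le Mb/\sqrt n$, except with probability $\omega(b)/2$. On these two events,
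\[
\frac1J\sum_l\lambda_j(\hat T_{\rho_l})>M\sqrt\I-\frac{Mb}{\sqrt n}\ge\frac{Ma}{\sqrt n}.
\]
So $\hat k\ge\hat k_0\ge j$ with probability at least $1-\omega(b)\ge1-\beta$.

It remains to treat the case in which \eqref{eq:strong} fails. Then $j=k$. By Proposition~\ref{prop:rigidity}(c) with $L=2M$, the means have diameter at most $D\Delta$ and lie within $D\Delta^2$ of a line. Let $v$ be a unit vector along that line.

\medskip
\textbf{Step 3 (Finding the line).}
Each difference $\mu_i-\mu_l$ makes an angle $O(\Delta)$ with the line. The covariance matrix of $\nu$ therefore satisfies
\[
G=\frac12\sum_{i,l}w_iw_l(\mu_i-\mu_l)(\mu_i-\mu_l)^\T=(\tr G)\big(vv^\T+O(\Delta)\big),\qquad \tr G\ge\frac{w\Delta^2}2 .
\]
Let $\hat S$ be the sample covariance used to compute $\hat v$. The centered samples have bounded sub-Gaussian norm and dimension less than $k$. Bernstein's inequality, applied entrywise, gives
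\[
\Prob\big(\norm{\hat S-I_d-G}>w\Delta^3\big)\le Ce^{-cnw^2\Delta^6}\le Ce^{-cb^2\Delta^{-2}}\le\frac{\omega(b)}2 .
\]
Here we used $n\ge b^2/\I$, $k\ge3$ and \eqref{eq:slack}. Outside this event, $(\hat S-I_d)/\tr G=vv^\T+O(\Delta)$, so $\hat v=\pm v+O(\Delta)$. The projected means then have separation at least $(1-C\Delta)\Delta$ and diameter at most $D\Delta$. We condition on such a $\hat v$.

\medskip
\textbf{Step 4 (Power on the line).}
Apply Proposition~\ref{prop:line} with separation $(1-C\Delta)\Delta$ and diameter constant $2D$. This changes $\I$ by a factor $1-o(1)$. In view of \eqref{eq:budget},
\[
\frac{\sqrt N\lambda_k(T)}{\sigma(f_1)}\ge(1+5\gamma)(a+b),\qquad \sigma(f_1)\ge c,\qquad \lambda_{k-1}(T)\ge c\Delta^{-2}\lambda_k(T).
\]
By \eqref{eq:small} and Lemma~\ref{lem:tail}, outside an event of probability $\omega(b)/2+\bPhi((1+\gamma)b)$ we have
\[
\sqrt N\,\mathcal E\le M_1b,\qquad \sqrt Nf_1^*(\hat T-T)f_1\ge-(1+2\gamma)b\,\sigma(f_1).
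\]
Assume both inequalities. Then $\sqrt N\lambda_{k-1}(\hat T)\ge c\Delta^{-2}(a+b)-M_1b>Ma$, which is the first condition for $\psi=1$. Next,
\[
\lambda_{k-1}(T)\sin^2\angle(\hat f,f_1)\le\hat f^*T\hat f\le\lambda_k(T)+2\mathcal E\le C\lambda_k(T).
\]
So $\sin\angle(\hat f,f_1)=O(\Delta)$, and $\hat\sigma(\hat f)=(1+o(1))\sigma(f_1)$ by \eqref{eq:angle}. Finally, $\lambda_k(\hat T)\ge\lambda_k(T)+\hat f^*(\hat T-T)\hat f$. Using \eqref{eq:angle} again,
\[
\frac{\sqrt N\lambda_k(\hat T)}{\sigma(f_1)}\ge(1+5\gamma)(a+b)-(1+2\gamma)b-C\Delta b\ge(1+5\gamma)a .
\]
The second condition for $\psi=1$ follows for small $\Delta$. The exceptional events of Steps~3 and~4 have total probability at most $\omega(b)+\bPhi((1+\gamma)b)=\beta$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:pca}}
We use two facts about $W=ZZ^\T$, where $Z$ is a $d\times N$ matrix of independent standard normal entries and $d\le N$.
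\begin{itemize}
\item[(W1)] For $t>0$, all singular values of $Z$ lie within $\sqrt d+t$ of $\sqrt N$, with probability at least $1-2e^{-t^2/2}$ \cite[Theorem~II.13]{DS}.
\item[(W2)] If $d\to\infty$ and $d/N\to0$, the empirical spectral distribution of $(W-NI_d)/\sqrt{Nd}$ converges weakly, in probability, to the semicircle law on $[-2,2]$ \cite{BY}.
\end{itemize}

\begin{proof}
Fix a small $\gamma>0$, depending on $s$ and $\delta$. Call an event \emph{likely} if its complement has probability at most $Ce^{-cn\theta^2}$. By enlarging $C$, we may assume that $n\theta^2$ exceeds any given constant. The hypothesis implies $d\le n\theta^2$, so $d/n\to0$ as $\Delta\to0$. Put $P=\hat V\hat V^\T$.

\medskip
\textbf{Step 1 (Within-group and between-group scatter).}
Let $n_i$ be the number of samples from component $i$, and let $\bar x_i$ be their average. Since $w\ge\theta^2$, Chernoff's bound shows that $\min_in_i\ge(1-\gamma)nw$ is likely. Condition on labels with this property. The scatter matrix decomposes as
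\[
S=\sum_{l=1}^n(x_l-\bar x)(x_l-\bar x)^\T=W+B,\qquad B=\sum_in_i(\bar x_i-\bar x)(\bar x_i-\bar x)^\T .
\]
Here $B\succeq0$ has rank at most $r$. The matrix $W$ is standard Wishart with $N=n-K(\nu)$ degrees of freedom, and it is independent of the $\bar x_i$.

Fix $i\ne j$, and write
\[
\eta=\sqrt{\frac{n_in_j}{n_i+n_j}}\,(\bar x_i-\bar x_j)=\eta_0+g,\qquad \eta_0=\sqrt{\frac{n_in_j}{n_i+n_j}}\,(\mu_i-\mu_j),\qquad g\sim\mathcal N(0,I_d).
\]
Cauchy--Schwarz gives $\eta\eta^\T\preceq B$. We have $\norm{\eta_0}^2\ge(1-\gamma)n\theta$, and the bound $\norm g\le\sqrt d+\sqrt n\,\theta\le2\sqrt n\,\theta$ is likely. On that event, for small $\Delta$,
\begin{equation}\label{eq:eta}
\norm\eta^2\ge(1-2\gamma)n\theta,\qquad u:=\frac\eta{\norm\eta}=\frac{\mu_i-\mu_j}{\norm{\mu_i-\mu_j}}+O(\sqrt\theta).
\end{equation}
After a union bound over pairs, it suffices to show that the inequality
\begin{equation}\label{eq:pca-goal}
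\norm{(I_d-P)u}^2\le\frac1s+\frac\delta2
\end{equation}
is likely.

\medskip
\textbf{Step 2 (The case $d\le\gamma^2n\theta^2$).}
By (W1) with $t=\gamma\sqrt n\,\theta$, it is likely that $\lambda_1(W)-\lambda_d(W)\le8\gamma n\theta$. Weyl's inequality gives $\lambda_k(S)\le\lambda_1(W)$. So every unit vector $v$ with $Pv=0$ satisfies
\[
\langle v,\eta\rangle^2\le v^\T Sv-v^\T Wv\le\lambda_1(W)-\lambda_d(W)\le8\gamma n\theta .
\]
By \eqref{eq:eta}, $\norm{(I_d-P)u}^2\le8\gamma/(1-2\gamma)$. This gives \eqref{eq:pca-goal} for small $\gamma$.

\medskip
\textbf{Step 3 (The case $d>\gamma^2n\theta^2$).}
Now $d$ is large, and an event of probability $1-Ce^{-cd}$ is likely. Put $H=(W-NI_d)/\sqrt{Nd}$, and write $B/\sqrt{Nd}=V\Gamma V^\T$. Here $\Gamma\succeq0$ is diagonal, and $V\in\R^{d\times r}$ has orthonormal columns and is independent of $H$. The matrix $P$ projects onto $r$ leading eigenvectors of $H+V\Gamma V^\T$. By \eqref{eq:eta} and $n\theta^2\ge s^2d$,
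\[
(1-2\gamma)s\,uu^\T\preceq V\Gamma V^\T .
\]
Let $\kappa$ be given by Lemma~\ref{lem:overlap} for the parameters $(1-2\gamma)s$ and $\delta/4$. For small $\gamma$, that lemma yields \eqref{eq:pca-goal} as soon as its hypotheses \eqref{eq:overlap-hyp} hold. We check that they are likely.

By (W1) with $t=\kappa\sqrt d/4$, the bound $\norm H\le2+\kappa$ is likely when $d/N$ is small. For $p\le1/\kappa$, let $g_p(x)=\max\{-3,\min\{x,3\}\}^p$, so that $g_p(H)=H^p$ on this event. By (W2), $\E\tr g_p(H)/d$ is within $\kappa/3$ of the semicircle moment $m_p$, once $d$ is large and $d/N$ is small.

Replacing one of the $d$ rows of $Z$ changes $H$ by a matrix of rank at most two. By eigenvalue interlacing, and since $g_p$ has bounded variation, it changes $\tr g_p(H)/d$ by at most $C/d$. McDiarmid's inequality thus makes it likely that $\tr g_p(H)/d$ is within $\kappa/3$ of its mean.

Finally, $H$ is orthogonally invariant. The joint law of $V^\T g_p(H)V$ and $\tr g_p(H)$ is therefore unchanged if $V$ is replaced by an independent, uniformly distributed frame. On the sphere, $v\mapsto v^\T g_p(H)v$ is $2\cdot3^p$-Lipschitz and has mean $\tr g_p(H)/d$. Apply L\'evy's concentration inequality to the columns of the frame and to their normalized pairwise sums. It shows that
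\[
\Big\lVert V^\T g_p(H)V-\frac{\tr g_p(H)}dI_r\Big\rVert\le\frac\kappa3
\]
is likely. A union bound over $p$ gives \eqref{eq:overlap-hyp}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
\textbf{Step 1 (Lower bound).}
Given an estimator, take $\psi=\mathbf 1\{\hat k\ge k\}$. Lemma~\ref{lem:pair}(c) and Theorem~\ref{thm:lower-res}(a) give $n^*\ge(1-\varepsilon)\Nres$. If $d\le2/\varepsilon$, then $\Ndim\le\Nres$ for small $\Delta$, because $\I/\theta^2\le C\Delta^4$. If $d>2/\varepsilon$, apply Theorem~\ref{thm:lower-dim} with $\varepsilon/2$ and use $d-1\ge(1-\varepsilon/2)d$. This proves \eqref{eq:main-lower}.

\medskip
\textbf{Step 2 (Upper bound for a fixed $s$).}
Theorem~\ref{thm:low} covers $d<k$, so let $d\ge k$. Fix $s>1$ and a small $\gamma\in(0,\varepsilon)$. Put $b=z_\beta$, $\chi=(1-\gamma)(1-1/s)$ and
\[
n_1=\lceil s^2\Ndim+\gamma\Nres\rceil,\qquad n_2=\big\lceil(1+\gamma)^3\chi^{-(2k-2)}\Nres\big\rceil .
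\]
Compute $\hat V$ from $n_1$ samples. Conditionally on $\hat V$, the other $n_2$ projected samples come from a mixture in $\R^{k-1}$ with identity covariance and order at most $K(\nu)$.

Apply Theorem~\ref{thm:low} to these samples, with accuracy $\gamma$, separation $\sqrt\chi\Delta$, and error levels $\alpha$ and $\beta'=\bPhi((1+\gamma)b)$. The information number at this separation is $\chi^{2k-2}\I$, so $n_2$ meets the sample-size condition. Hence the overestimation probability is at most $\alpha$ for every finitely supported $\nu$.

Now let $\nu\in\M$. We have $n_1\theta^2\ge\gamma b^2\theta^2/\I\ge cb^2\Delta^{-4}$. By Proposition~\ref{prop:pca} with $\delta=\gamma(1-1/s)$, the projected means are $\sqrt\chi\Delta$-separated, except with probability $Ce^{-cb^2\Delta^{-4}}$. As in \eqref{eq:slack}, this is at most $\beta-\beta'$ for small $\Delta$. So the underestimation probability is at most $\beta$. Since $\Nres\to\infty$, for small $\Delta$ we get
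\[
n^*\le n_1+n_2\le(1+C_k\gamma)\big\{(1-1/s)^{-(2k-2)}\Nres+s^2\Ndim\big\},
\]
where $C_k$ depends only on $k$.

\medskip
\textbf{Step 3 (Uniformity in $s$).}
Apply Step~2 to the finitely many values $s_j=(1+\gamma)^j$, $j\ge1$, up to the first one exceeding $1/\gamma$. Given any $s>1$, replace it by the least $s_j\ge s$, or by the largest $s_j$ if there is none. This multiplies the expression in braces by at most $\max\{(1+\gamma)^2,(1-\gamma)^{-(2k-2)}\}$. Choosing $\gamma$ small in terms of $k$ and $\varepsilon$ proves \eqref{eq:main-upper}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:risk}}
\begin{proof}
The lower bounds use only elements of $\M$, and the estimator of Theorem~\ref{thm:main} controls overestimation at every mixture. The following arguments therefore apply to both risks.

In (a) and (b), fix $\gamma\in(0,1)$ and take $z_\alpha=z_\beta=(1-\gamma)\sqrt{n\I}/2$. Then $\Nres=(1-\gamma)^2n$ and $\Ndim=o(n)$. For small $\varepsilon$, the right side of \eqref{eq:main-upper} is eventually at most $n$, as one sees by taking $s$ large and fixed. Together with Theorem~\ref{thm:lower-res}(b), this shows that eventually
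\[
2\bPhi\big((1+\gamma)\sqrt{n\I}/2\big)\le\mathcal R\le2\bPhi\big((1-\gamma)\sqrt{n\I}/2\big).
\]
Letting $\gamma\to0$ proves (a). It also proves (b), since $\log\bPhi(x)\sim-x^2/2$ as $x\to\infty$.

In (c), fix any $\alpha=\beta<\frac12$, so that $\Nres=o(n)$. If $t>1$, choose $s>1$ and $\varepsilon$ small with $(1+\varepsilon)s^2<t$. Then \eqref{eq:main-upper} gives $\mathcal R\le2\alpha$ eventually, and hence $\mathcal R\to0$. If $t<1$, then eventually $d\ge n\theta^2\ge n\I$, so $d\to\infty$. If $\mathcal R\to0$ along a subsequence, Theorem~\ref{thm:lower-dim} would give $(1+\varepsilon)t\ge1$ for every $\varepsilon>0$, a contradiction.
\end{proof}

\section{Auxiliary Lemmas}\label{app:aux}

\begin{lemma}\label{lem:tail}
For all $B,\gamma,\varepsilon>0$ there is $\kappa>0$ with the following property. If $Y_1,\dots,Y_N$ are i.i.d.\ with mean $0$, variance $1$ and $|Y_j|\le B$, then
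\[
\Prob\Big(N^{-1/2}\sum_jY_j>(1+2\gamma)x\Big)\le\bPhi((1+\gamma)x)\qquad\text{for }\varepsilon\le x\le\kappa\sqrt N .
\]
\end{lemma}
\begin{proof}
For small $\kappa$, Bernstein's inequality bounds the probability by $\exp(-(1+\frac32\gamma)^2x^2/2)$. This is at most $\bPhi((1+\gamma)x)$ for $x\ge x_0(\gamma)$. For $\varepsilon\le x\le x_0$, the Berry--Esseen theorem bounds the probability by $\bPhi((1+2\gamma)x)+B\kappa/\varepsilon$, which is small enough after decreasing $\kappa$.
\end{proof}

The next lemma is deterministic. Its proof uses the resolvent calculation for finite-rank perturbations (see \cite{BGN}), with no assumption on the sizes or multiplicities of the spikes. Let $m_p$ be the $p$-th moment of the semicircle law on $[-2,2]$.

\begin{lemma}\label{lem:overlap}
For every integer $r\ge1$ and all $s,\delta>0$ there is $\kappa\in(0,1)$ with the following property. Let $H\in\R^{d\times d}$ be symmetric, let $V\in\R^{d\times r}$ have orthonormal columns, and suppose that
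\begin{equation}\label{eq:overlap-hyp}
\norm H\le2+\kappa,\qquad \norm{V^\T H^pV-m_pI_r}\le\kappa\quad\text{for all integers }1\le p\le1/\kappa .
\end{equation}
Let $\Gamma=\operatorname{diag}(t_1,\dots,t_r)\succeq0$, and let $P$ project onto $r$ leading eigenvectors of $H+V\Gamma V^\T$. Then every unit vector $u$ with $s\,uu^\T\preceq V\Gamma V^\T$ satisfies $\norm{(I_d-P)u}^2\le1/s+\delta$.
\end{lemma}
\begin{proof}
Suppose that there is a sequence of counterexamples with $\kappa\to0$. The condition on $u$ implies that $u=Va$ for a unit vector $a$, with $a_l=0$ whenever $t_l=0$, and that $\sum_{t_l>0}a_l^2/t_l\le1/s$. Pass to a subsequence on which $a\to\bar a$ and $t_l\to\bar t_l\in[0,\infty]$. Then
\begin{equation}\label{eq:harmonic}
\sum_l\bar a_l^2\min\{1,1/\bar t_l\}\le1/s .
\end{equation}

For $\operatorname{Im}z>0$, let $m(z)$ be the integral of $(z-x)^{-1}$ against the semicircle law. It satisfies $z=m+1/m$. By \eqref{eq:overlap-hyp} and polynomial approximation on $[-3,3]$,
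\[
G(z):=V^\T(z-H)^{-1}V\to m(z)I_r .
\]
The resolvent identity gives
\[
V^\T(z-H-V\Gamma V^\T)^{-1}V=\big(G(z)^{-1}-\Gamma\big)^{-1}.
\]
Since $1/m(z)$ is not real, $(m(z)^{-1}I_r-\Gamma)^{-1}$ is bounded uniformly in $\Gamma$. It follows that
\[
u^\T(z-H-V\Gamma V^\T)^{-1}u\to\sum_{\bar t_l<\infty}\frac{\bar a_l^2}{1/m(z)-\bar t_l}.
\]

For $t\ge0$, the function $1/(1/m(z)-t)$ is the Stieltjes transform of a probability measure $\pi_t$. Indeed, by the same identity, $\pi_t$ is the spectral measure at the constant function of a rank-one perturbation of multiplication by $x$ in $L^2$ of the semicircle law. If $t>1$, this transform has a pole at $z=t+1/t>2$. Writing $z=F+1/F$ with $F=1/m$ shows that the residue is $dz/dF=1-t^{-2}$. Hence, for all $t\ge0$,
\[
\pi_t([-2,2])\le\min\{1,t^{-2}\}\le\min\{1,1/t\}.
\]

Convergence of Stieltjes transforms implies that the spectral measure $\pi$ of $H+V\Gamma V^\T$ at $u$ converges vaguely to $\bar\pi=\sum_{\bar t_l<\infty}\bar a_l^2\pi_{\bar t_l}$. By Weyl's inequality, all eigenvalues of $H+V\Gamma V^\T$ after the first $r$ lie in $[-2-\kappa,2+\kappa]$. So for every $\varepsilon>0$,
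\[
\limsup\norm{(I_d-P)u}^2\le\limsup\pi([-2-\varepsilon,2+\varepsilon])\le\bar\pi([-2-\varepsilon,2+\varepsilon]).
\]
As $\varepsilon\to0$, the right side tends to $\bar\pi([-2,2])$, which is at most $1/s$ by \eqref{eq:harmonic}. This contradicts the choice of the sequence.
\end{proof}

\end{document}
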